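# Data smoothing in a strip: a short proof of the spline structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The article concerns smoothing of data on a mesh $0=t_1<\dots<t_{N+2}=1$ by a function $f$ with $e\le f\le d$, where $e<d$ are continuous and linear between consecutive mesh points. The cost is the squared $L^2$ norm of $f''$ plus a positive semidefinite quadratic form in the deviations from the data. Dontchev, Kolmanovsky, and Tran used duality in optimal control to show that a solution is a cubic spline with at most two additional knots in each mesh interval. They also showed that if it runs along one constraint in a mesh interval, it cannot meet the other in the interior of that interval. We give an elementary proof of both statements that uses no Lagrange multipliers. It rests on one observation: within a mesh interval, a cubic that is tangent to the boundary of the strip at two points stays in the strip between them.

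**KEYWORDS**

Bernstein polynomials, data smoothing, Hermite interpolation, smoothing spline, state constraints

## 1 | INTRODUCTION

Among all functions that interpolate given data, the natural cubic spline has the second derivative of least $L^2$ norm [1]. If the graph must also lie in a strip with piecewise linear sides, new knots can appear where it meets the boundary. Dontchev [2] showed that two new knots per mesh interval suffice, and Dontchev and Kolmanovsky [3] described the possible patterns of contact. Dontchev, Kolmanovsky, and Tran [4, Theorem 1] established the corresponding result for data smoothing; our account of [2, 3] follows theirs.

The proof in [4] applies the duality theory of Hager and Mitter [5] to a state-constrained double integrator and obtains measure multipliers and adjoint equations. Two contacts with the same constraint are handled by replacing the solution between them with that constraint. Contacts with different constraints need a separate argument, in four cases, which uses the multipliers to find the sign of the third derivative.

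In this article we show that a single replacement handles both situations. Take any two tangency points in one mesh interval, on the same constraint or on different ones. The cubic Hermite interpolant between them has its four Bézier control points on the boundary of the strip. It is therefore feasible, and so it equals the solution. Thus the solution is one cubic from its first tangency point to its last, which gives both the bound on the knots and the exclusion of the opposite constraint. Continuity of the second derivative then follows from one family of variations.

Related problems have been treated by various methods. Opfer and Oberle [6] derived optimality conditions for cubic splines with obstacles by optimization and optimal control, and Andersson and Elfving [7] studied such splines as constrained best approximations in a Hilbert space. Maad Sasane [8] analyzed monotone smoothing splines through the Karush–Kuhn–Tucker conditions. Laurençot and Walker [9, Corollary 1.5] used a comparison principle to show that the contact set in a one-sided fourth-order obstacle problem is an interval.

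The tools we use are classical. The minimum property of the Hermite cubic is the integration by parts associated with Holladay [10], and the use of a replacement between contacts is taken from [4]. Positivity criteria for cubic pieces are standard in shape-preserving interpolation [11]. Bounds on Bernstein coefficients serve as sufficient conditions for feasibility in nonnegative smoothing, as reviewed by Arai and Kitahara [12], and in motion planning through trapezoidal corridors [13]. Our contribution is to notice that these bounds hold automatically between tangency points and that this determines the structure of the exact solution. We are not aware of an earlier proof along these lines.

## 2 | PROBLEM SETTING

Let $0=t_1<\dots<t_{N+2}=1$, let $y\in\mathbb R^{N+2}$, and let $Q$ be a symmetric positive semidefinite matrix of order $N+2$. Let $e$ and $d$ be continuous on $[0,1]$ and linear (that is, affine) on each $[t_i,t_{i+1}]$, with $e(t)<d(t)$ for all $t$. Writing $\eta(f)=(f(t_1),\dots,f(t_{N+2}))^{\mathrm T}$, we study the problem

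$$
\text{Minimize }\ J(f)=\tfrac12\Big(\|f''\|_2^2+(\eta(f)-y)^{\mathrm T}Q\,(\eta(f)-y)\Big) \tag{1}
$$

$$
\text{subject to }\ f\in W^{2,2}[0,1],\qquad e(t)\le f(t)\le d(t)\ \text{ for all } t\in[0,1]. \tag{2}
$$

Functions in $W^{2,2}[0,1]$ are continuously differentiable. A constraint is *active* at $t$ if $f$ equals it there. A *cubic* is a polynomial of degree at most three, and a *cubic spline* is a piecewise cubic function of class $C^2$.

A solution exists. Indeed, any polynomial uniformly close enough to $(e+d)/2$ is feasible. Along a minimizing sequence, $f(0)$, $f(1)$, and $\|f''\|_2$ are bounded, so a subsequence converges weakly in $W^{2,2}$. Its limit is a solution, because the feasible set is closed and convex and $J$ is continuous and convex.

In [4] it is also assumed that $e(t_j)<y_j<d(t_j)$ and that $Q$ has a positive definite $2\times2$ principal submatrix. We need neither assumption. Our result applies to every solution, so uniqueness plays no role.\*

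## 3 | CHARACTERIZING THE SOLUTION

Let $f$ be a solution of (1) and (2), and fix a mesh interval $[a,b]=[t_i,t_{i+1}]$. On it, $e$ and $d$ are linear functions. Call $t\in[a,b]$ a *tangency point* if $f$ has the same value and slope at $t$ as one of these two functions. The set $T$ of tangency points is compact, since $f\in C^1$. It contains every point of $(a,b)$ at which a constraint is active, since $f-e$ or $d-f$ has an interior minimum there.

**Lemma 1.** *Let $a\le\alpha<\beta\le b$. Then $f$ is a cubic on $[\alpha,\beta]$ in each of the following cases:*

*(i) no constraint is active on $[\alpha,\beta]$;*

*(ii) $\alpha$ and $\beta$ are tangency points.*

*Proof.* Let $p$ be the cubic with the same values and slopes as $f$ at $\alpha$ and $\beta$, and put $v=f-p$. Since $v$ and $v'$ vanish at both ends, two integrations by parts give $\int_\alpha^\beta p''v''\,dt=0$.

For $0<\varepsilon\le1$, let $f_\varepsilon$ equal $f-\varepsilon v=p+(1-\varepsilon)v$ on $[\alpha,\beta]$ and $f$ elsewhere. Then $f_\varepsilon\in W^{2,2}[0,1]$ and $\eta(f_\varepsilon)=\eta(f)$, so

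$$
J(f_\varepsilon)-J(f)=\tfrac12\big((1-\varepsilon)^2-1\big)\int_\alpha^\beta (v'')^2\,dt .
$$

If some $f_\varepsilon$ is feasible, the optimality of $f$ forces $v''=0$, and hence $f=p$ on $[\alpha,\beta]$.

In case (i), $f_\varepsilon$ is feasible for small $\varepsilon$.

In case (ii), we show that $f_1$ is feasible, that is, $e\le p\le d$ on $[\alpha,\beta]$. Let $\ell,m\in\{e,d\}$ be the constraints to which $f$ is tangent at $\alpha$ and $\beta$, respectively. For $t\in[\alpha,\beta]$ and $k=0,1,2,3$, put

$$
s=\frac{t-\alpha}{\beta-\alpha},\qquad B_k(t)=\binom3k s^k(1-s)^{3-k},\qquad x_k=\alpha+\frac k3(\beta-\alpha).
$$

The Bernstein polynomials $B_k$ are nonnegative and satisfy $\sum_k B_k=1$ and $\sum_k x_kB_k(t)=t$. Since $e$ and $d$ are linear,

$$
e=\sum_{k=0}^3 e(x_k)B_k,\qquad d=\sum_{k=0}^3 d(x_k)B_k. \tag{3}
$$

Moreover,

$$
p=\ell(x_0)B_0+\ell(x_1)B_1+m(x_2)B_2+m(x_3)B_3. \tag{4}
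$$

Indeed, $B_2$ and $B_3$ have double zeros at $\alpha$, so by (3) the right side of (4) has the value and slope of $\ell$ there. In the same way, it has the value and slope of $m$ at $\beta$. The coefficient of $B_k$ in (4) is either $e(x_k)$ or $d(x_k)$, so comparison with (3) gives $e\le p\le d$. ■

We can now prove the theorem of [4], together with the boundary conditions that accompany it there.

**Theorem 1.** *Under the assumptions of Section 2, every solution $f$ of (1) and (2) has the following properties.*

*(a) It is a cubic spline whose knots are the mesh points and at most two further points in each $(t_i,t_{i+1})$, and $f''(0)=f''(1)=0$.*

*(b) If $f$ coincides with one constraint on a subinterval of $[t_i,t_{i+1}]$ of positive length, then the other constraint is active nowhere in $(t_i,t_{i+1})$.*

*Proof.* **The cubic pieces.** Fix $[a,b]=[t_i,t_{i+1}]$. On an open subinterval free of tangency points, Lemma 1(i) shows that $f$ is a cubic on every compact subinterval, and hence a single cubic throughout. So if $T$ is empty, $f$ is a cubic on $[a,b]$.

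Otherwise, let $\alpha=\min T$ and $\beta=\max T$. Then $f$ is a cubic on $[a,\alpha]$ and on $[\beta,b]$ by what was just said, and on $[\alpha,\beta]$ by Lemma 1(ii). Some of these intervals may reduce to points. Thus $\alpha$ and $\beta$ are the only possible additional knots.

**Part (b).** Suppose that $f$ coincides with $\ell\in\{e,d\}$ on a subinterval of positive length. That subinterval lies in $T\subset[\alpha,\beta]$. Since $f-\ell$ is a polynomial on $[\alpha,\beta]$, it vanishes on all of $[\alpha,\beta]$. As $e<d$, the other constraint is not active on $[\alpha,\beta]$, and this interval contains every point of $(a,b)$ at which a constraint is active.

**Smoothness.** Let $\tau$ be a mesh point or an additional knot. Denote by $[f'']$ and $[f''']$ the jumps at $\tau$, with both derivatives taken to be zero outside $[0,1]$. To finish (a), we must show that $[f'']=0$.

Since $e(\tau)<d(\tau)$, at least one constraint is inactive at $\tau$, and by symmetry we may assume that $f(\tau)<d(\tau)$. Choose a smooth $\psi\ge0$ that equals $1$ near $\tau$ and is supported in a neighborhood of $\tau$ that contains no other knot or mesh point and on which $f<d$. For $\lambda\in\mathbb R$, put

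$$
\varphi(t)=\psi(t)\exp\big(\lambda(t-\tau)\big).
$$

Then $\varphi\ge0$, $\varphi(\tau)=1$, and $\varphi'(\tau)=\lambda$. The function $f+\varepsilon\varphi$ is feasible for small $\varepsilon>0$. Integrating by parts on each side of $\tau$, we obtain

$$
0\le \frac{d}{d\varepsilon}J(f+\varepsilon\varphi)\Big|_{\varepsilon=0}
=\int_0^1 f''\varphi''\,dt+r=-\lambda[f'']+[f''']+r,
$$

where $r$ is the $j$th component of $Q(\eta(f)-y)$ if $\tau=t_j$, and $r=0$ if $\tau$ is not a mesh point. This holds for every real $\lambda$, and $r$ does not depend on $\lambda$. Hence $[f'']=0$. ■

## 4 | APPLICATION TO TWO STAGE MINIMIZATION

The algorithm in [4] minimizes over the values and slopes at the mesh points. Its inner loop solves, on each $[a,b]=[t_i,t_{i+1}]$, the problem

$$
\text{Minimize }\int_a^b (f'')^2\,dt\ \text{ over } f\in W^{2,2}[a,b] \text{ with } e\le f\le d \text{ and with } f,\ f' \text{ prescribed at } a \text{ and } b. \tag{5}
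$$

It does so by examining a list of contact patterns. Formula (4) yields that list directly.

**Corollary 1.** *Under the assumptions of Section 2, let $f$ solve either (1) and (2), or (5). Then $f$ is a cubic spline on $[a,b]$ with at most two interior knots. The set of points of $(a,b)$ at which a constraint is active is one of the following:*

1. *the empty set;*
2. *a single point;*
3. *an interval of positive length, on one constraint;*
4. *two points, one on each constraint.*

*Proof.* The variations in Lemma 1 preserve the values and slopes at $a$ and $b$, and so do the variations $\varphi$ at knots in $(a,b)$. The proof of Theorem 1 therefore applies on $[a,b]$ to both problems.

The set in question is $T\cap(a,b)$, so we may assume that $\alpha=\min T<\max T=\beta$. On $[\alpha,\beta]$, the solution is given by (4). If $\ell=m$, then $f=\ell$ there by (3), and $T=[\alpha,\beta]$. If $\ell\ne m$, then two coefficients in (4) are strictly above those of $e$, and two are strictly below those of $d$. All $B_k$ are positive on $(\alpha,\beta)$, so $e<f<d$ there and $T=\{\alpha,\beta\}$. ■

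Distinguishing the two constraints in items 2 and 3, and the two orders in item 4, gives the seven cases of [4, Section 4]. The proof of Lemma 1 also shows that, in a candidate solution with two tangency points, the cubic piece between them is always feasible. Only the two outer pieces need to be checked.

*Remark 1.* The argument also covers best interpolation in a strip [2, 3], where $\|f''\|_2^2$ is minimized subject to (2) and $f(t_j)=y_j$, provided that $e(t_j)<y_j<d(t_j)$ for all $j$. Only the smoothness step at a mesh point $\tau$ changes. Both constraints are inactive near $\tau$, so the variations $\pm(t-\tau)\psi(t)$ are admissible when $\psi$ has small support, and they give $[f'']=0$.

## 5 | CONCLUSIONS

We gave an elementary proof of the structure theorem of Dontchev, Kolmanovsky, and Tran for smoothing in a strip of positive width whose sides are continuous and linear between mesh points. In each mesh interval, the Hermite cubic joining the first and last tangency points is feasible and therefore equals the solution. The bound of two additional knots and the possible patterns of contact follow from this fact.

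## ENDNOTE

\*By convexity, the difference $v$ of two solutions is linear on $[0,1]$ and satisfies $Q\eta(v)=0$. The solution is therefore unique if, for example, $Q$ is positive definite, or is diagonal with at least two positive entries. The submatrix condition of [4] does not by itself ensure uniqueness. For $N=1$, $Q=I-\frac13\mathbf 1\mathbf 1^{\mathrm T}$, $y=0$, $e=-1$, and $d=1$, it is satisfied, yet every constant in $[-1,1]$ is a solution.
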